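\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{The Noise Floor of Linear Response in Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how weak a linear response of a singular model can be and still be measured from $n$ data-points at inverse temperature $\beta$. When $\beta\to0$ and $n\beta^2\to\infty$, we prove that the empirical posterior recovers all eigenvalues of the coupling kernel of the loss above $(n\beta^2)^{-o(1/\beta)}$ with vanishing relative error, and that in general no estimator can go lower. Each non-zero eigenvalue decays polynomially, with an exponent that we express through real log canonical thresholds, and so eventually lies above this floor. We also show that ridge-regularized patterning can fail for every choice of ridge parameter, and we give a replacement.
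\end{abstract}

\maketitle

\section{Introduction}

A \emph{susceptibility} \cite{BWHM25} records how a posterior expectation moves when the data distribution is perturbed. Elliott and Murfet \cite{EM26} showed that the empirical tempered posterior estimates susceptibilities with absolute error tending to zero as $n\beta\to\infty$ and $\beta\to0$. However, the responses of a model themselves tend to zero, at many different rates, and the weakest ones dominate when a susceptibility matrix is inverted. This leads to our question: \emph{how weak can a response be and still be measured with small relative error?}

We measure strength of response through the coupling kernel that \cite{EM26} attach to the loss observable. If $f(x,w)$ is the log density ratio, this kernel is
\[\kappa(x,x')=\Cov\big(f(x,\cdot),f(x',\cdot)\big),\]
with the covariance taken under the population posterior. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues on the perturbations of a fixed distribution on the data space, called the probe. The $\sqrt{\mu_j}$ are the singular values of the susceptibility pairing between all observables and all perturbations. Write $\widehat\kappa$ and $\widehat\mu_j$ for the same objects under the empirical posterior. Our main result is the following.

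\begin{theorem}\label{main}
Suppose that $\beta\to0$ and $n\beta^2\to\infty$. For $\delta=\delta_n\in(0,1]$ put
\[\eta=(n\beta^2)^{-\delta/\beta}.\]
\begin{enumerate}
\item If $\delta\to0$, then for every model satisfying Assumption \ref{standing} and every probe,
\[\sup_{j:\ \mu_j\ge\eta}\ \Big|\frac{\widehat\mu_j}{\mu_j}-1\Big|=O_p\big(\sqrt{\delta+\beta}\big).\]
\item There are a singular model, a probe and a constant $c>0$ with the following property. Suppose that $\delta/\beta\to\infty$ and $\delta n\beta^2\to\infty$, as happens when $\delta$ is constant. For each large $n$ there are an index $j$ and two realizable true distributions, both with $\mu_j\ge\eta$, such that under one of the two any given estimator of $\mu_j$ has relative error at least $c\sqrt\delta$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The floor in (1) does not depend on the dimension or on the singularities, and it can be taken below every power of $n\beta$ when $\beta\ge n^{-1/3}$, say. At the temperature $\beta=1/\log n$ of \cite{Wat13} it is $\exp(-o(\log^2n))$. Our second result locates the individual eigenvalues.

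\begin{theorem}\label{spectrum}
Under Assumption \ref{standing}, take the true distribution as the probe and fix $j$. Either $\mu_j$ vanishes identically or both of the following hold.
\begin{enumerate}
\item There are $\alpha_j\in\mathbb Q$ and $b_j\in\mathbb Z$, given by \eqref{exponents}, with $\mu_j\asymp(n\beta)^{-\alpha_j}(\log n\beta)^{b_j}$ as $n\beta\to\infty$.
\item As $n\beta\to\infty$ and $\beta\to0$, the $j$-th eigenvalue of the doubly centered $n\times n$ matrix $\frac1n(\widehat\kappa(x_i,x_l))_{i,l}$ is $(1+o_p(1))\mu_j$.
\end{enumerate}
\end{theorem}

The empirical and population posteriors are close except in their tails, so the danger is an observable whose variance comes from the tails. We use resolution of singularities to show that an analytic observable of this kind must have extremely small variance. This proves the upper bound (\S\ref{sec:analytic}). The lower bound, in \S\ref{sec:lower}, uses a model in which an undetectable change of the truth acts like a dilation of parameter space. Theorem \ref{spectrum} is proved in \S\ref{sec:spectrum}, and Appendix \ref{sec:patterning} treats patterning.

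The lower bound is a worst case over models. A kernel of finite rank, for example, need not have any eigenvalues near the floor. Throughout we use exact posterior expectations and leave Monte Carlo error aside.

\subsection{Related work}

The closest work is \cite{EM26}, from which we take the framework. It proves that $\widehat\kappa-\kappa\to0$ pointwise, for a wider class of observables than ours, and it treats inversion with a fixed ridge parameter. The kernel $\kappa$ is the population form of the loss kernel of Adam, Furman and Hoogland \cite{AFH25}. Iba \cite{Iba23} studies the leading eigenspace of the corresponding matrix, whose trace is governed by Watanabe's singular fluctuation \cite{Wat09}. At $\beta=1$, Kariya \cite{Kar27} refines the trace asymptotics for mixtures, and Nakamura and Matsugu \cite{NM26} derive the leading terms of certain averaged loss covariances under convergence assumptions. We know of no earlier result on the lower spectrum in a general singular model.

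Relative error bounds for eigenvalues are known when a \emph{fixed} kernel or covariance operator is sampled independently \cite{Bra06,JW23}. Lemma \ref{sampling} is a version of the truncation argument of Braun \cite{Bra06}. Our main difficulty is a different one, since the kernel itself is random through the posterior. Eigenvalues on a hierarchy of scales occur in the flat limit of kernel matrices, where Barthelm\'e and Usevich \cite{BU21} extract them from elementary symmetric functions. We use the same device, with a singular Gibbs measure in place of a rescaled point set.

Proposition \ref{doubling} belongs to the family of Remez inequalities for analytic functions \cite{RY97,NSV03}, and its reduction to polynomials by Taylor truncation is classical. For a bounded function of size $\mu$ on a fixed ball, the inequality of \cite{NSV03} has exponent of order $\log(1/\mu)$. We need the exponent $\log(1/\mu)/\log(1/\eps)$ suggested by Hadamard's three circles theorem, uniformly over the singular sublevel sets of height $\eps$.

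\section{Setup}

Let $W\subset\R^d$ be a compact connected set which is defined by finitely many analytic inequalities and is the closure of its interior. Analytic on $W$ means real analytic on a neighborhood of $W$. Fix an analytic prior density $\varphi$, a model $p(x|w)$ on a data manifold $X$, and a true distribution $q$. Let $w^*$ minimize $\mathrm{KL}(q\|p_w)$. For independent samples $x_1,\dots,x_n$ from $q$ put
\[f(x,w)=\log\frac{p(x|w^*)}{p(x|w)},\qquad K(w)=\int f(x,w)\,dq(x),\qquad K_n(w)=\frac1n\sum_{i=1}^nf(x_i,w).\]
Using $q(x)$ in the numerator of $f$ instead would change no posterior and no covariance.

\begin{assumption}\label{standing}
The map $w\mapsto f(\cdot,w)$ is $L^2(q)$-valued analytic on $W$, $K\not\equiv0$, and $\|f(\cdot,w)\|_{L^2(q)}^2\le CK(w)$ on $W$.
\end{assumption}

The inequality is Watanabe's condition of relatively finite variance \cite{Wat18}, which underlies the standard form used in \cite{EM26}. Positive constants $C,c$ depend only on the model, prior and truth unless we say otherwise, and may change from line to line.

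Write $N=n\beta$. The \emph{population} and \emph{empirical posteriors} are
\[\Pi\propto e^{-NK}\varphi\,dw,\qquad\widehat\Pi\propto e^{-NK_n}\varphi\,dw.\]
Without a subscript, $\E$, $\Var$ and $\Cov$ refer to $\Pi$.

Cover $W$ by finitely many polydiscs, with centers in $W$, on whose closures the Taylor series of $f$ converge absolutely. Let $\Omega\subset\mathbb C^d$ be their union. For almost every $x$ the function $f(x,\cdot)$ extends holomorphically to $\Omega$, and $\Phi(x)=\sup_\Omega|f(x,\cdot)|$ lies in $L^2(q)$ by the triangle inequality. Set $\Phi=\infty$ on the exceptional set.

\begin{definition}
An \emph{analytic observable} is a bounded holomorphic function on $\Omega$ that is real at real points. These form a space $\A$ with the supremum norm $\|\cdot\|_\Omega$.
\end{definition}

\begin{definition}
A \emph{probe} is a probability measure $\nu$ on $X$ with $B_\nu^2=\int\Phi^2\,d\nu<\infty$. A \emph{perturbation} is an element $\xi$ of the mean-zero subspace $L^2_0(\nu)$. Its \emph{loss variation} is
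\[\Delta K_\xi(w)=\int\xi(x)f(x,w)\,d\nu(x).\]
\end{definition}

By Cauchy--Schwarz, $\Delta K_\xi\in\A$ and $\|\Delta K_\xi\|_\Omega\le B_\nu\|\xi\|$. Both $q$ and the empirical measure $q_n$ are probes, and $B_{q_n}=O_p(1)$. The susceptibility of an observable $g$ to $\xi$ is $-\Cov(g,\Delta K_\xi)$ \cite{EM26}. The coupling kernels define positive trace class operators on $L^2_0(\nu)$ by
\[\langle\xi,\kappa\xi\rangle=\Var(\Delta K_\xi),\qquad\langle\xi,\widehat\kappa\xi\rangle=\Var_{\widehat\Pi}(\Delta K_\xi).\]
Their eigenvalues are $\mu_j=\mu_j(\nu)$ and $\widehat\mu_j=\widehat\mu_j(\nu)$. When $\nu$ is known, $\widehat\mu_j(\nu)$ is a statistic.

We use two standard consequences of resolution of singularities; see \cite{Ati70} and \cite[Chapters 2, 4 and 7]{Wat09}. They apply equally to each product $W^{j+1}$.

\begin{enumerate}
\item[(R)] Given finitely many analytic functions on $W$, none identically zero, $W$ is the union of the images of finitely many analytic \emph{charts} $\pi\colon[0,1]^d\to W$, each injective on the open cube. In each chart the given functions and the Jacobian determinant are monomials times nowhere vanishing analytic functions.
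\item[(L)] If $A\ge0$ is analytic and not identically zero, then $\int_WAe^{-NK}dw\asymp N^{-\lambda}(\log N)^{m-1}$ as $N\to\infty$. The number $\lambda\in\mathbb Q_{>0}$ is the \emph{real log canonical threshold} of $K$ with weight $A$, and the integer $m\ge1$ is its multiplicity.
\end{enumerate}
Since $K$ has a zero, (R) also gives a constant $L>0$ with $\int_{K\le\eps}\varphi\ge\eps^L$ for all small $\eps$.

\begin{lemma}\label{directions}
Let $D\not\equiv0$ be an analytic map from $W$, or a power of $W$, to a Hilbert space. In charts for $\|D\|^2$ we have $D\circ\pi=u^k\widetilde D$ with $\widetilde D$ analytic and nowhere zero. Consequently the set of unit vectors $D/\|D\|$ is relatively compact.
\end{lemma}

\begin{proof}
The function $\|D\circ\pi\|^2$ is non-negative on a neighborhood of the cube, so its monomial has the form $u^{2k}$. Thus $\|D\circ\pi\|\asymp|u^k|$. At a point with $u_i=0$, all Taylor coefficients of $D\circ\pi$ of degree less than $k_i$ in $u_i$ must therefore vanish. This gives the factorization. The unit vectors lie in the images of the finitely many cubes under the continuous maps $\widetilde D/\|\widetilde D\|$.
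\end{proof}

The next lemma is Watanabe's empirical process bound \cite[Chapters 5 and 6]{Wat09}. It is the only probabilistic input to Theorem \ref{main}(1).

\begin{lemma}\label{process}
There are random variables $\Xi_n=O_p(1)$ with $|K_n-K|\le\Xi_n\sqrt{K/n}$ on $W$.
\end{lemma}

\begin{proof}
By Lemma \ref{directions}, $f\circ\pi=u^k\widetilde f$, and $u^k\le C\sqrt{K\circ\pi}$ by Assumption \ref{standing}. Cover the cube by finitely many boxes on which $\widetilde f$ has Taylor coefficients $a_\alpha$ with $\sum\|a_\alpha\|_2r^{|\alpha|}<\infty$, where $r$ is the radius of the box. On such a box,
\[\sqrt n\,\Big|\int\widetilde f\,d(q_n-q)\Big|\le\sum_\alpha\sqrt n\,\Big|\int a_\alpha\,d(q_n-q)\Big|\,r^{|\alpha|}.\]
The expectation of the right side is at most $\sum\|a_\alpha\|_2r^{|\alpha|}$.
\end{proof}

\section{Analytic Observables}\label{sec:analytic}

By Lemma \ref{process}, $\widehat\Pi\propto e^U\Pi$ with
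\begin{equation}\label{tilt}
|U|=N|K_n-K|\le\Xi_n\sqrt\beta\,\sqrt{NK}.
\end{equation}
A function that is merely bounded, with variance $\mu$, can be supported where $NK$ is of order $\log(1/\mu)$. There \eqref{tilt} only gives an error of order $\sqrt{\beta\log(1/\mu)}$. At $\beta=1/\log n$ this does not tend to zero even for $\mu=1/N$. We show that analytic functions behave much better.

\subsection{Doubling on sublevel sets}

\begin{prop}\label{doubling}
There are $C,\eps_0>0$ such that for all $g\in\A$, all $0<\eps\le\eps_0$ and all real $R,m\ge1$,
\[\int_{K\le R\eps}g^2\varphi\,dw\le(2R)^{Cm}\Big(\int_{K\le\eps}g^2\varphi\,dw+\eps^m\|g\|_\Omega^2\Big).\]
\end{prop}

\begin{proof}
Normalize $\|g\|_\Omega=1$ and apply (R) to $K$ and $\varphi$. In each chart $K\circ\pi\asymp u^k$, and the prior measure is comparable to $u^hdu$. Put $G=g\circ\pi$. After changing $\eps$ and $R$ by constant factors, it suffices to prove in each cube that
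\begin{equation}\label{cube}
\int_{\eps<u^k\le R\eps}G^2u^h\,du\le(2R)^{Cm}\Big(\int_{u^k\le\eps}G^2u^h\,du+\eps^m\Big).
\end{equation}
If $R\ge\eps^{-1/2}$, the left side is at most $1\le R^{2m}\eps^m$. So assume $R\eps<\sqrt\eps$. If $k=0$ the domain on the left is empty. Otherwise every point in it has a coordinate $u_i$ with $k_i>0$ and
\[u_i\le\tau:=\eps^{1/(2|k|)}.\]
It suffices to bound the part of the integral on which this holds for a given $i$.

Freeze the other coordinates and write $v=u_i$. If the resulting line meets this part of the domain, then $u^k=\eps$ at some $v=\ell\in(0,\tau)$. The intersection lies in $[\ell,\min(R\ell,\tau)]$, while $[0,\ell]$ lies in $\{u^k\le\eps\}$.

There is $r>0$, independent of $g$, such that $G$ is holomorphic and bounded by $1$ on the complex $r$-neighborhood of the cube. Choose $\eps_0$ so that $\tau/r\le\sqrt\tau\le1/2$. Let $M=\lceil2|k|m\rceil$, and let $P(v)$ be the Taylor polynomial of $G$ at $v=0$ of degree less than $M$. Cauchy's estimates give
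\[|G-P|^2\le4(\tau/r)^{2M}\le4\tau^M\le4\eps^m\quad\text{on }[0,\tau].\]
Any polynomial $Q$ of degree less than $M$ satisfies $\sup_{[0,R]}|Q|\le(2R)^{CM}\|Q\|_{L^2[1/2,1]}$, as one sees by expanding it in the Legendre polynomials of $[1/2,1]$. Taking $Q(v)=P(\ell v)$ gives
\[\int_0^{R\ell}P^2v^{h_i}dv\le(2R)^{CM}\int_0^\ell P^2v^{h_i}dv.\]
Together the last two displays yield
\[\int_\ell^{\min(R\ell,\tau)}G^2v^{h_i}dv\le(2R)^{Cm}\Big(\int_0^\ell G^2v^{h_i}dv+\eps^m\Big).\]
Integrating over the frozen coordinates proves \eqref{cube}.
\end{proof}

Shrink $\eps_0<1$ so that $\int_{K\le\eps}\varphi\ge\eps^L$ for $\eps\le\eps_0$. For $1\le a\le\eps_0N$ define
\[\eta_a=(a/N)^a.\]
The next lemma says that if the mean square of a unit observable exceeds $\eta_a$, then most of it comes from the region where $NK=O(a)$.

\begin{lemma}\label{moment}
For all $g\in\A$ and $1\le a\le\eps_0N$,
\[\E\big[g^2e^{NK/(2a)}\big]\le C\big(\E[g^2]+\eta_a\|g\|_\Omega^2\big).\]
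\end{lemma}

\begin{proof}
Let $\eps=a/N$, let $Z=\int e^{-NK}\varphi$, and let $Y=\E[g^2]+\eta_a\|g\|_\Omega^2$. Since $e^{-NK}\ge e^{-a}$ on $\{K\le\eps\}$, we have $\eps^L\le e^aZ$ and
\[\int_{K\le\eps}g^2\varphi+\eps^{a+L}\|g\|_\Omega^2\le e^aZY.\]
Split $W$ into the shells $(R-1)\eps\le K<R\eps$ for $R=1,2,\dots$, and apply Proposition \ref{doubling} with $m=a+L\le(1+L)a$. This gives
\[\E\big[g^2e^{NK/2}\big]\le e^aY\sum_{R\ge1}\big(e^{-(R-1)/2}(2R)^{C}\big)^a\le e^aY\Big(\sum_{R\ge1}e^{-(R-1)/2}(2R)^C\Big)^a\le e^{Ca}Y.\]
By H\"older's inequality, $\E[g^2e^{NK/(2a)}]\le\E[g^2]^{1-1/a}\,\E[g^2e^{NK/2}]^{1/a}\le e^CY$.
\end{proof}

\subsection{Relative convergence}

For $g\in\A$ write $|g|_a^2=\Var(g)+\eta_a\|g\|_\Omega^2$.

\begin{theorem}\label{comparison}
Let $\Pi^U\propto e^U\Pi$, where $U$ is measurable and $|U|\le s\sqrt{NK}$. If $1\le a\le\eps_0N$ and $s\sqrt a\le1$, then $|\E e^U-1|\le Cs\sqrt a$, and for all $g,h\in\A$,
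\[\big|\Cov_{\Pi^U}(g,h)-\Cov(g,h)\big|\le Cs\sqrt a\;|g|_a|h|_a.\]
\end{theorem}

\begin{proof}
Put $t=s\sqrt a$ and $y=NK/a$. Then $|e^U-1|\le t\sqrt y\,e^{\sqrt y}\le Cte^{y/2}$. Lemma \ref{moment} with $g=1$ gives $\E e^{y/2}\le C$. This proves the first claim, and with Jensen's inequality it also gives $\E e^U\ge e^{-\E\sqrt y}\ge c$. Hence $\omega=d\Pi^U/d\Pi-1$ satisfies $|\omega|\le Cte^{y/2}$.

Center $g$ and $h$ under $\Pi$, which at most doubles their norms in $\A$. The difference of covariances is then
\[\E[gh\omega]-\E[g\omega]\,\E[h\omega].\]
By Lemma \ref{moment} we have $\E[g^2|\omega|]\le Ct|g|_a^2$, the same bound for $h$, and $\E|\omega|\le Ct$. By Cauchy--Schwarz the two terms are at most $Ct|g|_a|h|_a$ and $Ct^2|g|_a|h|_a$ in absolute value.
\end{proof}

This estimate is deterministic, so it applies to observables and probes that depend on the data.

\begin{cor}\label{upper}
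Let $1\le a\le\eps_0N$. On the event $\Xi_n\sqrt{\beta a}\le1$, every probe $\nu$ satisfies
\[\pm(\widehat\kappa-\kappa)\le C\,\Xi_n\sqrt{\beta a}\,\big(\kappa+B_\nu^2\eta_a\big)\]
as quadratic forms on $L_0^2(\nu)$. Consequently, for every $j$,
\[|\widehat\mu_j-\mu_j|\le C\,\Xi_n\sqrt{\beta a}\,\big(\mu_j+B_\nu^2\eta_a\big).\]
\end{cor}

\begin{proof}
Apply Theorem \ref{comparison} to \eqref{tilt} with $g=h=\Delta K_\xi$, and then use the min-max principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Take $a=\max(1,\delta/\beta)$. Eventually $a\le1/\beta$, so $a/N\le1/(n\beta^2)\to0$ and $\eta_a\le(n\beta^2)^{-a}\le\eta$. Since $\beta a\le\delta+\beta\to0$, Corollary \ref{upper} applies with probability tending to one.
\end{proof}

\begin{remark}
In the same situation the inequality of forms shows that the regularized inverse $(\widehat\kappa+\eta)^{-1}$ lies between $(1\pm o_p(1))(\kappa+\eta)^{-1}$. If instead $n\beta^2\to0$ there is no floor at all, because \eqref{tilt} then gives $\sup_W|U|=o_p(1)$.
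\end{remark}

\begin{remark}
For a component observable supported on a slice $S\subset W$, the hybrid coupling kernel of \cite{EM26} differs by rank at most one from the kernel $\kappa$ of the model restricted to $S$. If the restricted model satisfies Assumption \ref{standing}, interlacing transfers our bounds to the singular values of the hybrid kernel, up to a shift of the index by two.
\end{remark}

\section{Optimality}\label{sec:lower}

In this section $\beta\to0$ and $n\beta^2\to\infty$. Let $X=\R/2\pi\mathbb Z$, and let both $q$ and the probe be uniform. Take $W=[-\frac12,\frac12]$ with the uniform prior, and the wrapped Cauchy model
\[\frac{p(x|w)}{q(x)}=\frac{1-\theta^2}{|1-\theta e^{ix}|^2}=1+2\sum_{k\ge1}\theta^k\cos kx,\qquad\theta=w^2\in[0,\tfrac14].\]
Then
\[K=-\log(1-\theta^2)\in[\theta^2,2\theta^2],\qquad f=K-2\sum_{k\ge1}\frac{\theta^k}k\cos kx.\]
Assumption \ref{standing} holds, and the model is singular since $K\asymp w^4$. We work in the coordinate $\theta$, in which $\Pi$ has density $Z^{-1}\theta^{-1/2}e^{-NK}$ with $Z\le CN^{-1/4}$. Sines have zero loss variation, and
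\begin{equation}\label{fourier}
\xi=-\sum_kkc_k\cos kx\quad\text{has}\quad\Delta K_\xi=\sum_kc_k\theta^k,\qquad\|\xi\|^2=\tfrac12\sum_kk^2c_k^2.
\end{equation}

\begin{lemma}\label{size}
For $1\le J\le N/16$ we have $\mu_J\ge(cJ/N)^J$.
\end{lemma}

\begin{proof}
Let $\ell=\sqrt{J/N}$. On $[0,\ell]$ the density of $\Pi$ is at least $cN^{1/4}\ell^{-1/2}e^{-2J}\ge e^{-CJ}/\ell$. The coefficients of the orthonormal Legendre polynomials of $[0,1]$ of degree at most $J$ are bounded by $e^{CJ}$. So the integral over $[0,1]$ of the square of a polynomial of degree at most $J$ is at least $e^{-CJ}$ times the sum of its squared coefficients. If $c_k=0$ for $k>J$ in \eqref{fourier}, it follows that
\[\Var(\Delta K_\xi)\ge e^{-CJ}\sum_{k=1}^Jc_k^2\ell^{2k}\ge e^{-CJ}\ell^{2J}\|\xi\|^2.\]
These $\xi$ form a space of dimension $J$, so the min-max principle applies.
\end{proof}

\begin{prop}\label{dilation}
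There are $c,J_0>0$ such that the following holds for large $n$. Let $J$ be an integer with $J_0\le J\le1/\beta$, and suppose that
\begin{equation}\label{onesided}
\sqrt{\beta N}\,\theta\le U(\theta)\le5\sqrt{\beta N}\,\theta\quad\text{on }[0,\tfrac14].
\end{equation}
Let $\mu_j^U$ be the eigenvalues of the kernel $\kappa^U$ formed with $\Pi^U$. Then $\mu_j^U\ge(1+c\sqrt{\beta J})\mu_j$ for some $j\le J$.
\end{prop}

\begin{proof}
Note that $J/N\le1/(n\beta^2)\to0$. Put $t=\sqrt{\beta J}\le1$ and $r=1+\gamma t/J$, where the constant $\gamma\in(0,1]$ will be chosen below. The constants $C$ do not depend on $\gamma$. Let $\Pi^*$ be the law of $\theta/r$ under $\Pi^U$, with kernel $\kappa^*$ and eigenvalues $\mu_j^*$. We compare $\kappa^*$ first with $\kappa^U$ and then with $\kappa$.

Let $S$ be the operator that multiplies $\cos kx$ by $r^{-k}$ and kills the sines. By \eqref{fourier}, $\kappa^*=S\kappa^US$. Taking norms of $J$-th exterior powers gives
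\begin{equation}\label{horn}
\mu_1^*\cdots\mu_J^*\le r^{-J(J+1)}\,\mu_1^U\cdots\mu_J^U.
\end{equation}

Next let $y=N\theta^2/J$. Where $r\theta\le\frac14$ we have
\[\frac{d\Pi^*}{d\Pi}(\theta)=\frac{\sqrt r}{\E e^U}\exp\big(U(r\theta)-NK(r\theta)+NK(\theta)\big).\]
Here $U(r\theta)\ge t\sqrt y$, and $NK(r\theta)-NK(\theta)\le5(r-1)N\theta^2=5\gamma ty$. Theorem \ref{comparison} with $a=1$ gives $\E e^U\le1+C\sqrt\beta$. Also $\sqrt y-5\gamma y\ge-125\gamma^3y^2$, as one sees by treating the cases $5\gamma\sqrt y\le1$ and $5\gamma\sqrt y>1$ separately. Therefore
\begin{equation}\label{ratio}
\frac{d\Pi^*}{d\Pi}\ge1-C\sqrt\beta-125\gamma^3ty^2.
\end{equation}
Where $r\theta>\frac14$ we have $y\ge N/(64J)$. Since $\beta N\ge1$ gives $t\ge\sqrt{J/N}$, the right side of \eqref{ratio} is negative there for large $n$. So \eqref{ratio} holds everywhere.

Take $a=2J$, so that $y^2\le Ce^{NK/(2a)}$. For $\|\xi\|=1$, integrate \eqref{ratio} against $g^2$, where $g=\Delta K_\xi-\E_{\Pi^*}\Delta K_\xi$. Lemma \ref{moment} gives
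\[\Var_{\Pi^*}(\Delta K_\xi)\ge(1-C\sqrt\beta-C\gamma^3t)\,\E[g^2]-C\gamma^3t\,\eta_{2J}.\]
Recall that $\sqrt\beta=t/\sqrt J$. Choose $\gamma$ small, and then $J_0$ large, so that $C\sqrt\beta+2C\gamma^3t\le\gamma t/4$. We have $\E[g^2]\ge\Var(\Delta K_\xi)$, and Lemma \ref{size} gives $\eta_{2J}\le\mu_J$ for large $n$. By the min-max principle, $\mu_j^*\ge(1-\gamma t/4)\mu_j$ for all $j\le J$.

Combining this with \eqref{horn}, the geometric mean of $\mu_j^U/\mu_j$ over $j\le J$ is at least
\[r^{J+1}(1-\gamma t/4)\ge(1+\gamma t)(1-\gamma t/4)\ge1+\gamma t/2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
We use Le Cam's two-point method. Let $q'$ be the member of the model with parameter $\theta'=1/(2\sqrt n)$. Its log density ratios are bounded, so it too satisfies Assumption \ref{standing}. Since $\int\cos kx\,dq'=\theta'^k$, its population posterior is $\Pi^U$ with $U=-2N\log(1-\theta\theta')$. This $U$ satisfies \eqref{onesided}.

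Let $J=\lfloor\delta/(2\beta)\rfloor$, which tends to infinity. Because $\delta n\beta^2\to\infty$, Lemma \ref{size} gives $\mu_J\ge(n\beta^2)^{-2J}\ge\eta$ for large $n$. By Proposition \ref{dilation} there is $j\le J$ such that
\[\mu_j\ge\eta,\qquad\mu_j^U\ge(1+c\sqrt\delta)\mu_j,\]
and we may assume $c\le1$. No number is within relative error $c\sqrt\delta/4$ of both values.

On the other hand $\mathrm{KL}(q^{\otimes n}\|q'^{\otimes n})=nK(\theta')\le\frac12$. By Pinsker's inequality the two laws of the sample are within total variation distance $\frac12$. The two failure probabilities of any estimator therefore sum to at least $\frac12$.
\end{proof}

\begin{remark}
The estimator $\widehat\mu_j$ already fails under the fixed truth $q$. Put $\zeta_k=n^{-1/2}\sum_i\cos kx_i$, so that $\widehat\Pi=\Pi^U$ with $U=2\sqrt{\beta N}\sum_k\zeta_k\theta^k/k$. Then \eqref{onesided} holds if $1\le\zeta_1\le2$ and $\sum_{k\ge2}4^{1-k}|\zeta_k|/k\le\frac12$. The first event has limiting probability above $0.07$. The sum has second moment at most $1/72$, so the second event fails with probability at most $1/18$. For $\delta$ as in Theorem \ref{main}(2) and large $n$, the supremum in Theorem \ref{main}(1) thus exceeds $c\sqrt\delta$ with probability at least $0.01$.
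\end{remark}

\section{The Spectrum of the Coupling Kernel}\label{sec:spectrum}

We return to a general model and write $\mu_j=\mu_j(q)$. Let $\bar f(w)=f(\cdot,w)-K(w)\in L_0^2(q)$, so that $\Delta K_\xi(w)=\langle\xi,\bar f(w)\rangle$.

\subsection{Exponents}

\begin{definition}
Put $D_0=1$. For $j\ge1$ define $D_j\colon W^{j+1}\to\Lambda^jL_0^2(q)$ by
\[D_j(w_0,\dots,w_j)=\big(\bar f(w_1)-\bar f(w_0)\big)\wedge\cdots\wedge\big(\bar f(w_j)-\bar f(w_0)\big).\]
If $D_j\not\equiv0$, let $\lambda_j$ be the real log canonical threshold of $K(w_0)+\cdots+K(w_j)$ with weight $\|D_j\|^2\varphi(w_0)\cdots\varphi(w_j)$, and let $m_j$ be its multiplicity.
\end{definition}

Thus $\lambda_0$ is the usual learning coefficient, and $\|D_j\|/j!$ is the volume of the simplex spanned by $j+1$ members of the model. The exponents in Theorem \ref{spectrum} are
\begin{equation}\label{exponents}
\alpha_j=\lambda_j-\lambda_{j-1}-\lambda_0,\qquad b_j=m_j-m_{j-1}-m_0+1.
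\end{equation}

\begin{proof}[Proof of Theorem \ref{spectrum}(1)]
Fix an orthonormal basis $(\xi_i)$ of $L_0^2(q)$. For a set $I$ of $j$ indices, let $D_I$ be the corresponding coordinate of $D_j$, and let $\kappa_I$ be the corresponding principal submatrix of $\kappa$. The Gram determinant in $L^2(\Pi)$ of the functions $1$ and $\Delta K_{\xi_i}$, $i\in I$, equals $\det\kappa_I$. So Andr\'eief's identity gives
\begin{equation}\label{andreief}
\det\kappa_I=\frac1{(j+1)!}\int D_I^2\,d\Pi^{\otimes(j+1)}.
\end{equation}
The sum $\sigma_j=\sum_I\det\kappa_I$ is the $j$-th elementary symmetric function of the eigenvalues. If $D_j\equiv0$, then $\sigma_j=0$ and $\mu_j=0$ for all $N$. Otherwise none of $D_0,\dots,D_j$ vanishes identically, and (L) gives
\[\sigma_j\asymp N^{-\lambda_j+(j+1)\lambda_0}(\log N)^{m_j-1-(j+1)(m_0-1)}.\]

Coordinate tails tend to zero uniformly on compact subsets of a Hilbert space. By Lemma \ref{directions} and \eqref{andreief}, for every $\eps>0$ there is therefore an integer $p$, independent of $N$, with
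\begin{equation}\label{tail}
\sum_{I\not\subset\{1,\dots,p\}}\det\kappa_I\le\eps\,\sigma_j.
\end{equation}
Every $\det\kappa_I$ is at most $\mu_1\cdots\mu_j$. Taking $\eps=\frac12$ we obtain
\begin{equation}\label{product}
\mu_1\cdots\mu_j\le\sigma_j\le C_j\,\mu_1\cdots\mu_j.
\end{equation}
Hence $\mu_j\asymp\sigma_j/\sigma_{j-1}$, which is the claim.
\end{proof}

\begin{example}
In the model of \S\ref{sec:lower}, $\mu_j\asymp N^{-j}$. The lower bound is Lemma \ref{size}, and the upper bound follows by imposing $c_1=\cdots=c_{j-1}=0$ in \eqref{fourier}. For the Gaussian location model whose mean runs along the cusp $(w^2,w^3)$, with $w\in[-1,1]$, uniform prior and truth at $w=0$, homogeneity gives $(\lambda_0,\lambda_1,\lambda_2)=(\frac14,\frac32,\frac{13}4)$. So $(\alpha_1,\alpha_2)=(1,\frac32)$.
\end{example}

\subsection{Eigenvalue estimation in practice}

Since $q$ is unknown, in practice one uses the sample as the probe. The numbers $\widehat\mu_j(q_n)$ are the eigenvalues of the matrix in Theorem \ref{spectrum}(2). Corollary \ref{upper} compares them with $\mu_j(q_n)$, so it remains to compare $\mu_j(q_n)$ with $\mu_j$.

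Define $F\colon L^2(\Pi)\to L_0^2(q)$ by $F\psi(x)=\Cov(f(x,\cdot)-K,\psi)$, and let $T=F^*F$. Then $\kappa=FF^*$. For $\nu=q$ or $q_n$, the non-zero $\mu_j(\nu)$ are the non-zero eigenvalues of the form $\psi\mapsto\Var_\nu(F\psi)$.

\begin{lemma}\label{sampling}
Let $\eta>0$, and let $P$ be the projection onto a finite-dimensional subspace $\mathcal E\subset L_0^2(q)$. Put
\[r=\big\|(1-P)F(T+\eta)^{-1/2}\big\|_{\mathrm{HS}},\qquad d_n=\sup_{\xi\in\mathcal E,\ \|\xi\|=1}|\sd_{q_n}(\xi)-1|.\]
There is a random variable $r_n\ge0$ with mean square $r^2$ such that, with $\tau=d_n+r+r_n$,
\[|\mu_j(q_n)-\mu_j|\le\tau(2+\tau)(\mu_j+\eta)\quad\text{for all }j.\]
\end{lemma}

\begin{proof}
The operator defining $r$ has the form $\psi\mapsto\langle R_x,\psi\rangle$, with $\int\|R_x\|^2dq=r^2$. Let $r_n^2=\int\|R_x\|^2dq_n$. Splitting $F\psi$ into $PF\psi$ and $(1-P)F\psi$, the triangle inequality gives
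\[\big|\sd_{q_n}(F\psi)-\|F\psi\|\big|\le\tau\,\|(T+\eta)^{1/2}\psi\|.\]
So the two forms differ by at most $\tau(2+\tau)(T+\eta)$, and the min-max principle applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spectrum}(2)]
Fix $a>\max(1,\alpha_j)$, so that $\eta_a\le\mu_j$ for large $N$. By Corollary \ref{upper} for the probe $q_n$, it suffices to prove $\mu_j(q_n)/\mu_j\to1$ in probability.

Given $\eps>0$, choose $p$ as in \eqref{tail}. Apply Lemma \ref{sampling} with $\eta=\mu_j$ and $\mathcal E=\mathrm{span}(\xi_1,\dots,\xi_p)$. This space does not depend on $N$, so $d_n\to0$ by the law of large numbers. By Markov's inequality it is enough to show that $r^2\le jC_j\eps$.

Let $T'=F^*(1-P)F$. The $j$-th elementary symmetric function of the eigenvalues of $F^*PF+zT'$ is $\sum_Iz^{|I\setminus\{1,\dots,p\}|}\det\kappa_I$. By \eqref{tail} its derivative at $z=1$ is at most $j\eps\sigma_j$. Computing the same derivative in an eigenbasis $(\psi_i)$ of $T$ gives
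\[\sum_i\langle\psi_i,T'\psi_i\rangle\,\sigma_{j-1}(\mu_l:l\ne i)\le j\eps\sigma_j.\]
Keeping only the largest term shows that $\sigma_{j-1}(\mu_l:l\ne i)\ge\mu_1\cdots\mu_j/(\mu_i+\mu_j)$. So by \eqref{product},
\[r^2=\sum_i\frac{\langle\psi_i,T'\psi_i\rangle}{\mu_i+\mu_j}\le jC_j\eps.\qedhere\]
\end{proof}

With some regularity in the data variable, the sample matrix reaches the floor itself.

\begin{theorem}\label{matrix}
Suppose there are $s>0$ and finite-dimensional spaces $\mathcal E_m\subset L_0^2(q)$, with orthonormal bases $(\xi_{m,i})_i$, such that
\[\sup_{w\in W}\mathrm{dist}(\bar f(w),\mathcal E_m)\le Ce^{-m},\qquad\Big\|\sum_i\xi_{m,i}^2\Big\|_{L^2(q)}\le Cm^s.\]
If $\beta\ge n^{-1/(2s+2)}$, then Theorem \ref{main}(1) holds for the probe $q$ with $\widehat\mu_j(q_n)$ in place of $\widehat\mu_j$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{sampling} to $\mathcal E_m$ with $m=\lceil\log(n/\eta)\rceil=O(\beta^{-1}\log n)$. Then $r\le Ce^{-m}\eta^{-1/2}\le C/n$. The sample Gram matrix of the basis has mean square Hilbert--Schmidt distance at most $Cm^{2s}/n$ from the identity. The sample mean vector has mean square norm at most $Cm^s/n$. Hence $d_n=O_p(m^s/\sqrt n)=O_p(\sqrt\beta)$. Now use Corollary \ref{upper} for $q_n$, with $a=\max(1,\delta/\beta)$ as before.
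\end{proof}

\begin{example}
Consider realizable regression with Gaussian noise, where the input $z$ is uniform on a cube in $\R^k$ and the regression function is jointly analytic in $(z,w)$. Networks with $\tanh$ activations are of this kind. Here $f$ is affine in the output $y$. Let $\mathcal E_m$ consist of the mean-zero functions $P(z)+yQ(z)$, with $P,Q$ polynomials of degree at most $Cm$. The first hypothesis is the geometric convergence of polynomial approximation to analytic functions. For the second, Legendre expansion gives $\sum_i\xi_{m,i}^2\le C(1+y^2)m^{2k}$.
\end{example}

\appendix

\section{Inverting Susceptibility Matrices}\label{sec:patterning}

Patterning \cite{WM26,WDM26} looks for a perturbation $h$ with a prescribed response $\chi h=b$, where $\chi$ is a susceptibility matrix. In \cite[Appendix A]{EM26} it is estimated by $R_\lambda(\widehat\chi)b$, where $R_\lambda(A)=A^T(AA^T+\lambda)^{-1}$, and consistency is proved for fixed $\lambda>0$. Here we ask whether the estimated perturbation has the intended response.

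Assume that $f$ is $L^4(q)$-valued analytic, and let $V\subset L^4(q)\cap L^2_0(q)$ be finite-dimensional. Let $g_1,\dots,g_H\in\A$ be linearly independent modulo constants. For $h\in V$ put $\Delta K_{h,n}=\frac1n\sum_ih(x_i)f(x_i,\cdot)$. The susceptibility matrix and its estimator from \cite{EM26} are
\[(\chi h)_i=-\Cov(g_i,\Delta K_h),\qquad(\widehat\chi h)_i=-\Cov_{\widehat\Pi}(g_i,\Delta K_{h,n}).\]
Lemma \ref{moment} gives $\E K\le C/N$, so $\|\chi\|=O(N^{-1/2})$. For fixed $\lambda$ the regularized perturbation therefore tends to zero. Letting $\lambda$ vary need not help, even in a regular model.

\begin{prop}\label{ridge}
Let $\beta\to0$ and $n\beta^2\to\infty$. There is an example with $H=1$ and $\chi\ne0$ in which
\[\sup_{\lambda\ge0}\big|\chi R_\lambda(\widehat\chi)b\big|=O_p\Big(\frac1{n\beta^2}\Big)|b|.\]
\end{prop}

\begin{proof}
Let $x=(y,z)$ be standard Gaussian in $\R^2$. Take the Gaussian location model with mean $(w,w^2)$ and the uniform prior on $[-1,1]$. Then $K=(w^2+w^4)/2$ and $f=K-yw-zw^2$. Let $g_1=w^2$, and let $V$ have orthonormal basis $-y,-z$. The loss variations of this basis are $w$ and $w^2$. By parity, $\chi=-2N^{-2}(0,\,1+o(1))$.

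Under $\widehat\Pi$ the variable $v=\sqrt Nw$ has density proportional to
\[\exp\big(sv-(\tfrac12-\bar z)v^2-v^4/(2N)\big),\qquad|v|\le\sqrt N,\]
where $s=\sqrt\beta\,\zeta$ and $\zeta=\sqrt n\,\bar y$ is standard Gaussian. As a function of $s$, the covariance of $v^2$ and $v$ vanishes at $s=0$. Its derivative there is the variance of $v^2$, which is $2+o_p(1)$. Its second derivative is bounded for $|s|\le1$ and $|\bar z|\le\frac14$. Hence
\[\Cov_{\widehat\Pi}(w^2,w)=2N^{-2}\sqrt{n\beta^2}\,(\zeta+o_p(1)),\qquad\Var_{\widehat\Pi}(w^2)=(2+o_p(1))N^{-2}.\]
Replacing $\Delta K_h$ by $\Delta K_{h,n}$ adds a combination of $w,w^2,w^4$ with coefficients $O_p(n^{-1/2})$. This changes each covariance by $o_p(N^{-2})$. So
\[\widehat\chi=-2N^{-2}\big(\sqrt{n\beta^2}\,(\zeta+o_p(1)),\ 1+o_p(1)\big).\]
Finally, $|\chi R_\lambda(\widehat\chi)|=|\chi_2\widehat\chi_2|/(\|\widehat\chi\|^2+\lambda)\le|\chi_2\widehat\chi_2|/\widehat\chi_1^2$.
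\end{proof}

In this example the noise in a strong direction outweighs the signal in a weak one. We can prevent this by measuring perturbations with the coupling kernel. The weighting below is the one used in two-stage least squares, and $\rho$ plays the part of instrument strength \cite{SS97}.

\begin{definition}
Define quadratic forms on $V$ by
\[M(h)=\Var(\Delta K_h)+N^{-2}\|h\|^2,\qquad\widehat M(h)=\Var_{\widehat\Pi}(\Delta K_{h,n})+N^{-2}\|h\|^2.\]
The \emph{whitened patterning perturbation} $\widetilde h$ minimizes $\widehat M(h)$ subject to $\widehat\chi h=b$.
\end{definition}

Let $\Sigma$ be the covariance matrix of the $g_i$ under $\Pi$, and let $\rho\le1$ be the $H$-th singular value of $B=\Sigma^{-1/2}\chi M^{-1/2}$. It is a regularized canonical correlation between observables and loss variations.

\begin{theorem}\label{whitened}
If $N\to\infty$ and $\beta/\rho^2\to0$, then $\widetilde h$ exists with probability tending to one, and uniformly in $b$,
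\[\big\|\Sigma^{-1/2}(\chi\widetilde h-b)\big\|=O_p\big(\sqrt\beta/\rho\big)\,\big\|\Sigma^{-1/2}b\big\|.\]
\end{theorem}

\begin{proof}
Andr\'eief's identity and (L) bound $\det\Sigma$ below by a power of $N$. The entries of $\Sigma$ are bounded, so its least eigenvalue has such a bound too. We may therefore fix $a\ge2$ so that, for large $N$, $|g|_a^2\le2\Var(g)$ on the span of the $g_i$.

Since $hf$ is $L^2(q)$-valued analytic, the proof of Lemma \ref{process} applied to a basis of $V$ gives $|\Delta K_{h,n}-\Delta K_h|\le O_p(1)\|h\|\sqrt{K/n}$. As $1/(nN)=\beta N^{-2}$, it follows that
\[\Var(\Delta K_{h,n}-\Delta K_h)=O_p(\beta)M(h).\]
Also $\|\Delta K_{h,n}\|_\Omega=O_p(1)\|h\|$, so $|\Delta K_{h,n}|_a^2=O_p(1)M(h)$. Put $\widehat B=\Sigma^{-1/2}\widehat\chi M^{-1/2}$. Theorem \ref{comparison} and Cauchy--Schwarz now give
\[\|\widehat B-B\|=O_p(\sqrt\beta),\qquad\|M^{-1/2}\widehat MM^{-1/2}-1\|=O_p(\sqrt\beta).\]
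With probability tending to one, the $H$-th singular value of $\widehat B$ is at least $\rho/2$ and $M/2\le\widehat M\le2M$. In that case $\widehat\chi h=b$ has a solution with $\|M^{1/2}h\|\le(2/\rho)\|\Sigma^{-1/2}b\|$. By minimality, $\|M^{1/2}\widetilde h\|\le(4/\rho)\|\Sigma^{-1/2}b\|$. The theorem follows from the identity $\Sigma^{-1/2}(\chi\widetilde h-b)=(B-\widehat B)M^{1/2}\widetilde h$.
\end{proof}

In the example of Proposition \ref{ridge} we have $\rho^2\to2/3$. There the whitened perturbation has response $(1+O_p(\sqrt\beta))b$, while every ridge estimator achieves a vanishing fraction of $b$.

\end{document}
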